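# Sharp Sparsity Laws for the Optimal Control of Eddy Currents in Smooth and Polyhedral Conductors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L^1$-sparse control of time-harmonic eddy currents by box-constrained currents of fixed phase is studied. Tröltzsch and Valli proved that the measure of the support of the optimal current tends to zero as the sparsity parameter $\kappa$ grows. They left open whether the current vanishes for finite $\kappa$. We answer this question for smooth and for polyhedral conductors, with a merely measurable permeability, magnetic targets in $L^q$, $q>3$, and Hölder continuous electric targets. The current vanishes for large $\kappa$ if the boundary is $C^{1,\mathrm{Dini}}$ and the conductivity is Dini continuous. For Lipschitz polyhedra with constant scalar conductivity, it vanishes for large $\kappa$ if all components are convex. For all other such polyhedra, including every multiply connected one, it never vanishes, provided that a field in the conductor is tracked and the targets lie outside a proper closed subspace. The measure of the support is then asymptotic to a positive multiple of $\kappa^{-p}$, with a possible factor $\log\kappa$ if an edge and a vertex resonate. The exponent, the constant and the limiting location of the support are determined.

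**Keywords:** eddy current equations; sparse optimal control; edge and vertex singularities

**AMS Subject Classification:** 49K20, 35Q60, 35J25

## 1. Introduction

This paper continues the analysis of sparse control of low-frequency electromagnetic fields begun by Tröltzsch and Valli [12]. An $L^1$-term with weight $\kappa$ forces the optimal current to vanish in part of the conductor. Corollary 4.3 of [12] states that, for a positive Tikhonov parameter, the measure $s(\kappa)$ of its support tends to zero. The proof gives $s(\kappa)=O(\kappa^{-2})$. Remark 3 of [12] points out that a bound for the adjoint quantities in $L^\infty$ would make the current vanish for large $\kappa$, but that no such bound was available.

Our aim is to find the true behaviour of $s(\kappa)$. We first show, without any regularity assumption, that it is governed by the distribution function of the switching function $D_0$ of the *zero* control (Theorem 3.1). For regular targets, in the sense of Definition 1, we then prove that the current vanishes for large $\kappa$ in conductors with $C^{1,\mathrm{Dini}}$ boundary and Dini continuous conductivity (Theorem 4.2).

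The main result, Theorem 5.5, concerns regular targets and Lipschitz polyhedra with constant scalar conductivity on each component. If the components are convex, the current again vanishes for large $\kappa$. Otherwise, put
$$
p=\min\Big\{\frac{2}{1-\pi/\theta_e},\ \frac{3}{1-\lambda_v}\Big\},
$$
where $\theta_e$ runs over the reentrant dihedral angles and $\lambda_v$ over the Neumann vertex exponents below one. We compute the limit of $\kappa^ps(\kappa)$, or of $\kappa^ps(\kappa)/\log\kappa$ in a resonant case. If a field in the conductor is tracked, the limit is positive for generic targets. Hence the $L^\infty$-bound discussed in [12] is false in general, even for smooth, compactly supported targets. For example, a rectangular frame generically has $s(\kappa)\sim L\kappa^{-6}$ with $L>0$. The Tikhonov parameter may be zero in these results.

For scalar equations with bounded adjoint states, the vanishing of the control for large $\kappa$ is well known; see Stadler [11] and also [2]. Part (a) of Theorem 3.1 is that argument. Lemma 4.1 adapts an idea of Yin [13] and Alberti [1, Theorem 2], who combine a Helmholtz decomposition with De Giorgi's theorem to treat a rough permeability. Costabel, Dauge and Nicaise [3] related the singularities of eddy currents in polyhedra to those of the Neumann Laplacian. The exponents defining $p$ are familiar from the $L^p$-theory of the Neumann problem [4]. As far as we know, the two-sided estimates for the support and its exact asymptotics are new.

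## 2. The control problem

### 2.1. *State equation and objective functional*

**Assumption 2.1 (Geometry and materials).** *The set $\Omega\subset\mathbb R^3$ is a bounded, simply connected Lipschitz domain with connected boundary. The conductor $\Omega_C$ is a Lipschitz open set with boundary $\Gamma$. It has finitely many components, whose closures are disjoint and contained in $\Omega$. The set $\Omega_I=\Omega\setminus\overline{\Omega_C}$ is connected. The matrices $\mu$ on $\Omega$ and $\sigma$ on $\Omega_C$ are real, symmetric, bounded, measurable and uniformly positive definite, and $\omega>0$.*

We work in
$$
\mathbf V=\{\mathbf w\in H(\operatorname{curl};\Omega):\operatorname{curl}\mathbf w=0\text{ in }\Omega_I\}.
$$
In $\Omega_I$, a curl-free field splits $\mu$-orthogonally as $\nabla\psi+\sum_n\alpha_n\boldsymbol\rho_n$, where the $\boldsymbol\rho_n$ form a basis of the $\mu$-harmonic fields. This identifies $\mathbf V$ with the state space of [12].

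Fix a phase $\phi$ and a bound $j>0$. The admissible controls are the real fields $J$ on $\Omega_C$ with $|J_\ell|\le j$ for $\ell=1,2,3$. The state $\mathbf H\in\mathbf V$ solves
$$
\int_{\Omega_C}\sigma^{-1}\operatorname{curl}\mathbf H\cdot\operatorname{curl}\overline{\mathbf w}+i\omega\int_\Omega\mu\mathbf H\cdot\overline{\mathbf w}=\int_{\Omega_C}\sigma^{-1}e^{i\phi}J\cdot\operatorname{curl}\overline{\mathbf w}\qquad\forall\,\mathbf w\in\mathbf V,
$$
and $\mathbf E=\sigma^{-1}(\operatorname{curl}\mathbf H-e^{i\phi}J)$.

The targets are $\mathbf E_d\in L^2(\Omega_C)^3$ and $\mathbf H_d\in L^2(\Omega)^3$, with $\mathbf H_d=\nabla\psi_d+\sum_n\alpha_{d,n}\boldsymbol\rho_n$ in $\Omega_I$. With nonnegative weights and the $\mu$- and $\sigma$-weighted $L^2$-norms, set
$$
\begin{aligned}
f(J)={}&\frac{\nu_C}2\|\mathbf H-\mathbf H_d\|^2_{\mu,\Omega_C}+\frac{\nu_A}2\|\nabla\psi-\nabla\psi_d\|^2_{\mu,\Omega_I}+\frac{\nu_B}2\Big\|\sum_n(\alpha_n-\alpha_{d,n})\boldsymbol\rho_n\Big\|^2_{\mu,\Omega_I}\\
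&+\frac{\nu_E}2\|\mathbf E-\mathbf E_d\|^2_{\sigma,\Omega_C}+\frac\nu2\|J\|_2^2 .
\end{aligned}
$$
For $\kappa>0$, let $J_\kappa$ be any admissible minimizer of $f(J)+\kappa\sum_\ell\|J_\ell\|_1$. This is problem (4.2) of [12].

### 2.2. *The adjoint state of the zero control*

For $\mathbf Z\in L^2(\Omega)^3$ and $\mathbf T\in L^2(\Omega_C)^3$, the Lax–Milgram lemma gives a unique $\mathbf W\in\mathbf V$ with
$$
\int_{\Omega_C}\sigma^{-1}\operatorname{curl}\mathbf W\cdot\operatorname{curl}\overline{\mathbf w}-i\omega\int_\Omega\mu\mathbf W\cdot\overline{\mathbf w}=-\int_\Omega\mu\mathbf Z\cdot\overline{\mathbf w}-\int_{\Omega_C}\mathbf T\cdot\operatorname{curl}\overline{\mathbf w}\qquad\forall\,\mathbf w\in\mathbf V.\tag{2.1}
$$
Put $\mathbf Z_d=\nu_C\mathbf H_d$ in $\Omega_C$ and $\mathbf Z_d=\nu_A\nabla\psi_d+\nu_B\sum_n\alpha_{d,n}\boldsymbol\rho_n$ in $\Omega_I$. The adjoint state of $J=0$ is the solution of (2.1) with $\mathbf Z=\mathbf Z_d$ and $\mathbf T=\nu_E\mathbf E_d$. Define
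$$
P=\operatorname{Re}\big(e^{-i\phi}\sigma^{-1}\operatorname{curl}\mathbf W\big),\qquad D_0=P+\nu_E\operatorname{Re}\big(e^{-i\phi}\mathbf E_d\big).
$$
By [12, (3.11) and (3.31)], $D_0$ is the gradient of $f$ at zero. Since $f$ is quadratic,
$$
f(J)=f(0)+(D_0,J)+\tfrac12(AJ,J)+\tfrac\nu2\|J\|_2^2,\tag{2.2}
$$
where $A$ is a bounded, self-adjoint, nonnegative operator on the real space $L^2(\Omega_C)^3$.

**Definition 1.** Fix $q\in(3,6]$ and $\gamma\in(0,1)$. The targets are *regular* if $\mathbf Z_d\in L^q(\Omega)^3$ and $\mathbf E_d\in C^\gamma(\overline{\Omega_C})^3$. They form a Banach space $\mathcal D$ with norm $\|\mathbf H_d\|_2+\|\mathbf Z_d\|_q+\|\mathbf E_d\|_{C^\gamma}$. We write $\mathcal D_0$ for the subspace of pairs of fields in $C_0^\infty(\Omega_C)^3$, extended by zero.

## 3. The support and the level sets of $D_0$

We regard a real vector field as a scalar function on $X=\Omega_C\times\{1,2,3\}$. Measures of subsets of $X$ are thus summed over the three components. For a Borel set $O\subset\mathbb R^3$, let
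$$
s(\kappa,O)=\operatorname{meas}\{(x,\ell)\in X:x\in O,\ (J_\kappa)_\ell(x)\neq0\},
$$
$$
m(F,O,t)=\operatorname{meas}\{(x,\ell)\in X:x\in O,\ |F_\ell(x)|>t\}.
$$
We abbreviate $s(\kappa)=s(\kappa,\mathbb R^3)$ and $m(t)=m(D_0,\mathbb R^3,t)$. We also put
$$
\kappa_*=\|D_0\|_{L^\infty(X)}\in[0,\infty],\qquad \widehat J_\kappa=-j\operatorname{sign}(D_0)\,\mathbf 1_{\{|D_0|>\kappa\}},\qquad a=j\|A\|.
$$

**Theorem 3.1 (Comparison with the zero control).** *Let $\nu\ge0$.*

*(a) We have $J_\kappa=0$ for $\kappa>\kappa_*$, and $J_\kappa\ne0$ for $\kappa<\kappa_*$.*

*(b) For all $\kappa,t>0$,*
$$
(1-a^2t^{-2})\,s(\kappa)\le m(\kappa-t),\qquad m(\kappa+t)\le(1+a^2t^{-2})\,s(\kappa),\tag{3.1}
$$
$$
\operatorname{meas}\{J_\kappa\ne\widehat J_\kappa\}\le m(\kappa-t)-m(\kappa+\nu j+t)+a^2t^{-2}s(\kappa).\tag{3.2}
$$

*(c) Let $\nu>0$, $\kappa_*<\infty$ and $0<\tau<\min\{\kappa_*,(\nu+\|A\|)j\}$. Then*
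$$
\frac{\nu}{4(\nu+\|A\|)}\,m(\kappa_*-\tau/2)\le s(\kappa_*-\tau)\le\Big(1+\frac{\|A\|^2}{\nu^2}\Big)m(\kappa_*-2\tau).
$$

*Proof.* Write $J=J_\kappa$, $D=D_0+AJ$ and $X_\kappa=\{J\neq0\}$. By [12, (4.8)], almost everywhere in $X$ the value of $J$ minimizes $y\mapsto(D+\nu J)y+\kappa|y|$ on $[-j,j]$. Consequently
$$
(D+\nu J)J+\kappa|J|\le0,\tag{3.3}
$$
and
$$
|D|<\kappa\Rightarrow J=0,\qquad |D|>\kappa\Rightarrow J\ne0,\qquad |D|>\kappa+\nu j\Rightarrow J=-j\operatorname{sign}D.\tag{3.4}
$$

(a) If $\kappa>\kappa_*$, then (2.2) shows that every nonzero control costs more than zero does. If $J=0$, then $D=D_0$, and (3.4) gives $\kappa\ge\kappa_*$.

(b) Let $Y_t=\{|AJ|\ge t\}$. The control is bounded by $j$ and vanishes outside $X_\kappa$. Chebyshev's inequality therefore gives
$$
\operatorname{meas}Y_t\le t^{-2}\|A\|^2\|J\|_2^2\le a^2t^{-2}s(\kappa).\tag{3.5}
$$
So $D$ differs much from $D_0$ only on a small fraction of the measure of the support itself. By (3.4),
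$$
X_\kappa\subset\{|D_0|>\kappa-t\}\cup Y_t,\qquad\{|D_0|>\kappa+t\}\subset X_\kappa\cup Y_t,\tag{3.6}
$$
and $\{J\ne\widehat J_\kappa\}\subset\{\kappa-t<|D_0|\le\kappa+\nu j+t\}\cup Y_t$. Taking measures proves (b).

(c) Let $\kappa=\kappa_*-\tau$ and $u=(|D_0|-\kappa)_+$, so that $u\le\tau$. Integrating (3.3) gives $\nu\|J\|_2\le\|u\|_2\le\tau\,m(\kappa)^{1/2}$. The upper bound follows from the first inequality of (3.5) and from (3.6), with $t=\tau$.

For the lower bound, compare $J$ with the admissible control $-u\operatorname{sign}(D_0)/(\nu+\|A\|)$. By (2.2),
$$
-\frac{\tau^2s(\kappa)}{2\nu}\le\int_{X_\kappa}\Big(\frac\nu2J^2-u|J|\Big)\le f(J)+\kappa\|J\|_{L^1(X)}-f(0)\le-\frac{\|u\|_2^2}{2(\nu+\|A\|)}.
$$
Finally, $\|u\|_2^2\ge(\tau/2)^2m(\kappa_*-\tau/2)$. □

**Corollary 3.2.** *Let $\kappa\to\infty$. If $m(\kappa)=o(\kappa^{-r})$, in particular if $D_0\in L^r(X)$, then $s(\kappa)=o(\kappa^{-r})$. If $m$ is positive and $m(\kappa+t)/m(\kappa)\to1$ for each fixed $t$, then*
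$$
s(\kappa)\sim m(\kappa),\qquad\operatorname{meas}\{J_\kappa\ne\widehat J_\kappa\}=o(s(\kappa)).
$$

*Proof.* For the first claim, use (3.1) with a fixed $t>a$. For the second, divide (3.1) and (3.2) by $m(\kappa)$. Then let $\kappa\to\infty$ and afterwards $t\to\infty$. □

## 4. Regularity of the adjoint state

### 4.1. *Reduction to a scalar Neumann problem*

Let $\mathcal S$ be the orthogonal complement of $\nabla H^1(\Omega_C)$ in $L^2(\Omega_C)^3$. Its elements, extended by zero, are divergence free in $\mathbb R^3$. Moreover, $\operatorname{curl}\mathbf w\in\mathcal S$ for every $\mathbf w\in\mathbf V$. We use the Biot–Savart operator
$$
\mathcal B\mathbf k(x)=\frac1{4\pi}\int\frac{\mathbf k(y)\times(x-y)}{|x-y|^3}\,dy .
$$
It is symmetric and maps $L^2(\Omega)^3$ boundedly into $H^1(\Omega)^3\subset L^6(\Omega)^3$. For $\mathbf k\in\mathcal S$ we have $\operatorname{curl}\mathcal B\mathbf k=\mathbf k$, and hence $\mathcal B\mathbf k\in\mathbf V$.

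**Lemma 4.1.** *The solution of (2.1) satisfies*
$$
\sigma^{-1}\operatorname{curl}\mathbf W=\nabla u+\mathbf G-\mathbf T,\qquad u\in H^1(\Omega_C),\quad\mathbf G\in L^6(\Omega_C)^3 .
$$
*There is $\alpha\in(0,\gamma]$ such that, whenever $\mathbf Z\in L^q(\Omega)^3$,*
$$
\|\mathbf G\|_{C^\alpha(\overline{\Omega_C})}\le C(\|\mathbf Z\|_q+\|\mathbf T\|_2).
$$

*Proof.* Put $\mathbf B=\mu(i\omega\mathbf W-\mathbf Z)$ and $\mathbf G=\mathcal B\mathbf B$. Test (2.1) with $\mathcal B\mathbf k$, where $\mathbf k\in\mathcal S$. By the symmetry of $\mathcal B$, the field $\sigma^{-1}\operatorname{curl}\mathbf W+\mathbf T-\mathbf G$ is orthogonal to $\mathcal S$. It is therefore a gradient.

Now normalize $\|\mathbf Z\|_q+\|\mathbf T\|_2=1$, so that $\|\mathbf W\|_{H(\operatorname{curl})}\le C$. Since $\Omega$ is simply connected, $\mathbf W=\mathcal B\operatorname{curl}\mathbf W+\nabla\xi$ with $\|\xi\|_{H^1(\Omega)}\le C$. Testing (2.1) with gradients gives
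$$
\operatorname{div}(\mu\nabla\xi)=\operatorname{div}\big(\mu\,[(i\omega)^{-1}\mathbf Z-\mathcal B\operatorname{curl}\mathbf W]\big)\quad\text{in }\Omega .
$$
The field on the right is bounded in $L^q$, and $q>3$. By the interior De Giorgi–Nash estimate [9, Theorem 8.24], applied to real and imaginary parts, $\xi$ is bounded in $C^\alpha$ near $\overline{\Omega_C}$. We may take $\alpha\le\min\{\gamma,1-3/q\}$.

Caccioppoli's inequality yields $\int_{B(x,r)}|\nabla\xi|^2\le Cr^{1+2\alpha}$ for $x\in\overline{\Omega_C}$ and small $r$. By Hölder's inequality, fields bounded in $L^q$ obey the same estimate. Hence
$$
\int_{B(x,r)\cap\Omega}|\mathbf B|\le Cr^{2+\alpha}\qquad\forall\,x\in\overline{\Omega_C},\ r>0.
$$
Summation over dyadic annuli shows that $\mathbf G$ is bounded on $\overline{\Omega_C}$. For two points at distance $\delta$, it gives
$$
|\mathbf G(x)-\mathbf G(x')|\le C\sum_{r\le4\delta}r^\alpha+C\delta\sum_{r\ge\delta}r^{\alpha-1}\le C\delta^\alpha,
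$$
where $r$ runs over the powers of two. □

### 4.2. *Smooth and Lipschitz conductors*

**Theorem 4.2.** *Let $\nu\ge0$.*

*(a) Suppose that $\Gamma$ is of class $C^{1,\mathrm{Dini}}$, that $\sigma$ is Dini continuous on $\overline{\Omega_C}$, and that the targets are regular. Then $\kappa_*<\infty$, so $J_\kappa=0$ for large $\kappa$.*

*(b) Suppose that $\sigma$ is a scalar constant on each component of the Lipschitz set $\Omega_C$, and that $\nu_E\mathbf E_d\in L^6(\Omega_C)^3$. Then $s(\kappa)=o(\kappa^{-3-\varepsilon})$ for some $\varepsilon=\varepsilon(\Omega_C)>0$.*

*(c) In every case, $s(\kappa)=o(\kappa^{-2})$.*

*Proof.* By Lemma 4.1, $P=\nabla u+g$ with real $u$ and $g=\operatorname{Re}(e^{-i\phi}(\mathbf G-\nu_E\mathbf E_d))$. Moreover, $\sigma P\in\mathcal S$.

(a) The function $u$ is a weak solution of $\operatorname{div}(\sigma\nabla u)=-\operatorname{div}(\sigma g)$ with $\sigma\nabla u\cdot\mathbf n=-\sigma g\cdot\mathbf n$, and $\sigma g$ is Dini continuous. On a $C^{1,\mathrm{Dini}}$ domain, such a conormal problem with Dini continuous coefficients and data has its weak solutions in $C^1(\overline{\Omega_C})$ [5, Theorem 1.7]. Thus $D_0$ is bounded, and Theorem 3.1(a) applies.

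(b) Here $P$ is the orthogonal projection of $g\in L^6$ onto $\mathcal S$. On a bounded Lipschitz domain, this Helmholtz projection is bounded in $L^{3+\varepsilon}$ for some $\varepsilon\in(0,3]$ [7]. Apply Corollary 3.2.

(c) Apply Corollary 3.2 with $r=2$. □

**Remark 1.** The exponent in (c) is optimal. Take $\Omega_C=(0,1)^3$, $\nu_E>0$, $\mathbf H_d=0$ and $\nu_E\mathbf E_d=e^{i\phi}(x_1^{-1/r},0,0)$ with $r>2$. This field is a gradient, so $\mathbf W=0$ and $m(\kappa)=\kappa^{-r}$ for $\kappa\ge1$. Hence $s(\kappa)\sim\kappa^{-r}$. Example 5.7 will show that the number $3$ in (b) is optimal too.

## 5. Polyhedral conductors

### 5.1. *Edges, vertices and singular coefficients*

**Assumption 5.1.** *The components of $\Omega_C$ are Lipschitz polyhedra, and $\sigma$ is a scalar constant on each of them.*

Near each $y\in\overline{\Omega_C}$, the conductor coincides with $y+K_y$, where $K_y$ is an open cone. It is the whole space at interior points, a half-space on faces, and a wedge of opening $\theta_e\in(0,2\pi)\setminus\{\pi\}$ on an open edge $e$. The remaining points are the vertices. Let $\mathcal K$ be the union of the edges and vertices, and let $d(x)=\operatorname{dist}(x,\mathcal K)$.

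Let $Y_k$ be orthonormal Neumann eigenfunctions of the connected set $\Sigma_y=K_y\cap S^2$. Write the eigenvalues as $\lambda_k(\lambda_k+1)$, with $0=\lambda_0<\lambda_1\le\cdots$. Taking $y$ as origin, put $h_k=|x|^{\lambda_k}Y_k$ and $K^r=K_y\cap B(0,r)$. The $h_k$ are harmonic, satisfy the Neumann condition, and obey
$$
\int_{K^r}\nabla h_k\cdot\nabla h_l=\delta_{kl}\,\lambda_k\,r^{2\lambda_k+1}.\tag{5.1}
$$

For the whole space and a half-space, the exponents $\lambda_k$ are integers. For a wedge, separation of variables gives the numbers $n\pi/\theta_e+n'$ with integers $n,n'\ge0$. Thus a wedge has an exponent in $(0,1)$ only if the edge is *reentrant*, that is, $\theta_e>\pi$. This exponent is then the only one in $(0,1)$, and it is simple. In cylindrical coordinates about $e$, its harmonic function is
$$
S_e=r^{\lambda_e}\cos(\lambda_e\theta),\qquad\lambda_e=\pi/\theta_e,\quad 0<\theta<\theta_e .
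$$

**Definition 2.** For a reentrant edge $e$, let
$$
p_e=\frac2{1-\lambda_e},\qquad V_e=\frac12\sum_{\ell=1}^3\int_0^{\theta_e}|\partial_\ell S_e|^{p_e}\big|_{r=1}\,d\theta>0 .
$$
For a vertex $v$, let $\lambda_v$ be the exponent $\lambda_1$ of $K_v$. Put $p_v=3/(1-\lambda_v)$ if $\lambda_v<1$, and $p_v=\infty$ otherwise. Let $p$ be the minimum of all $p_e$ and $p_v$; then $p>3$. If $p<\infty$, the edges and vertices attaining this minimum are called *critical*.

We call a real field $F$ a *solution in a ball $B$* if two conditions hold:

- $F=\nabla u+g$ with $u\in H^1(\Omega_C\cap B)$ and $g\in C^\alpha(\overline{\Omega_C})^3$;
- $\int F\cdot\nabla\zeta=0$ for all $\zeta\in H^1(\Omega_C)$ that vanish outside $B$.

Keeping $g$ fixed, we set
$$
M(F;x,r)=\Big(r^{-3}\int_{\Omega_C\cap B(x,r)}|F|^2\Big)^{1/2}+r^\alpha[g]_{C^\alpha}.
$$
If $B(x,r)\subset B(x',r')$, then $M(F;x,r)\le(r'/r)^{3/2}M(F;x',r')$. We use this without further comment. By Lemma 4.1, for regular targets $P$ is a solution in every ball, and $\|P\|_2+\|g\|_{C^\alpha}$ is bounded by a multiple of the norm in $\mathcal D$.

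The next lemma is a Campanato-type version of the classical expansion at a conical point.

**Lemma 5.2.** *There are $C$ and $\beta>0$, depending only on $\Omega_C$ and $\alpha$, with the following property. Suppose that $\Omega_C$ coincides with $y+K_y$ in $B(y,\rho)$, and that $F$ is a solution in this ball. Put $M=M(F;y,\rho)$. For $0<\lambda_k\le1$, the quotients*
$$
b_k(r)=\int_{K^r}F\cdot\nabla h_k\Big/\int_{K^r}|\nabla h_k|^2
$$
*have limits $b_k[F]$ as $r\to0$. For $0<r\le\rho$,*
$$
|b_k[F]|\le C\rho^{1-\lambda_k}M,\qquad|b_k(r)-b_k[F]|\le Cr^{1-\lambda_k}(r/\rho)^\beta M,
$$
$$
M\Big(F-\sum_{0<\lambda_k\le1}b_k[F]\nabla h_k;\,y,r\Big)\le C(r/\rho)^\beta M .
$$

*Proof.* By scaling, take $y=0$ and $\rho=1$. Adding a linear function to $u$, we may assume that $g(0)=0$. Write $\|F\|_r^2=r^{-3}\int_{K^r}|F|^2$. Let $\epsilon(r)$ be the distance in this norm from $F$ to the span of the $\nabla h_k$ with $0<\lambda_k\le1$. Let $\lambda'$ be the smallest exponent greater than one.

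Let $u_r$ minimize the Dirichlet integral on $K^r$ among the functions that agree with $u$ on $|x|=r$. Testing with $u-u_r$ gives $\|\nabla(u-u_r)\|_r\le\|g\|_r$. Therefore $\|F-\nabla u_r\|_r\le Cr^\alpha M$.

By separation of variables, $u_r$ is a series in the $h_k$. By (5.1), its part with exponents greater than one loses at least the factor $2^{1-\lambda'}$ in gradient norm when $r$ is halved. Hence
$$
\epsilon(r/2)\le2^{1-\lambda'}\epsilon(r)+Cr^\alpha M .
$$
Iteration gives $\epsilon(r)\le Cr^\beta M$ for any fixed $\beta$ with $0<\beta<\min\{\alpha,\lambda'-1\}$.

The best approximation defining $\epsilon(r)$ is $\sum b_k(r)\nabla h_k$. Compare the approximations at $r$ and at $r'\in[r/2,r]$. By (5.1),
$$
|b_k(r)-b_k(r')|\,r^{\lambda_k-1}\le Cr^\beta M.
$$
Since $1-\lambda_k+\beta>0$, these differences can be summed over dyadic radii. Together with $|b_k(1)|\le CM$, this proves all the assertions. The constants are uniform because only finitely many cones occur. □

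For $y$ on a reentrant edge $e$, let $c_e[F](y)$ be the resulting coefficient of $\nabla S_e$. It is a locally uniform limit of continuous functions of $y$, and hence continuous on the open edge. The defining quotient also shows that all coefficients are linear in $F$. Adding a bounded field does not change those with $\lambda_k<1$.

### 5.2. *Pointwise estimates and level sets near edges*

**Lemma 5.3.** *There are $C$ and $c_1>0$ with the following property. Let $F$ be a solution in $B(x,\rho)$, where $x\in\Omega_C$ is a Lebesgue point of $F$ and the ball contains no vertex. Put $M=M(F;x,\rho)$, and let $y$ be a point of $\mathcal K$ nearest to $x$. If $d(x)<c_1\rho$ and $y$ lies on a reentrant edge $e$, then*
$$
|F(x)-c_e[F](y)\nabla S_e(x)|\le CM,\qquad|c_e[F](y)|\le C\rho^{1-\lambda_e}M .
$$
*In all other cases, $|F(x)|\le CM$.*

*Proof.* Since $\Omega_C$ is a polyhedron, there is $c_0\in(0,1)$ such that it coincides with $z+K_z$ in the ball about $z$ of the following radius: $c_0d(z)$ if $z$ is on a face, and $c_0$ times the distance to the vertices if $z$ is on an edge. Put $c_1=c_0/8$. If $K_z$ has no exponent in $(0,1)$, Lemma 5.2 gives
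$$
M(F;z,r)\le CM(F;z,r')\tag{5.2}
$$
for all radii $r\le r'$ to which that lemma applies.

(i) Suppose that $\rho\le d(x)$, and put $\delta=\operatorname{dist}(x,\Gamma)$. If $\delta\ge c_1\rho$, apply (5.2) at $x$ with $r'=c_1\rho$ and let $r\to0$. Otherwise, a nearest boundary point $z$ lies on a face, and $d(z)\ge\rho/2$. Applying (5.2) first at $x$ and then at $z$, we get
$$
|F(x)|\le CM(F;x,\delta)\le CM(F;z,2\delta)\le CM(F;z,c_0\rho/2)\le CM .
$$

(ii) Now let $\rho$ be general. If $d(x)\ge c_1\rho$, use (i) with radius $c_1\rho$. Otherwise, $y$ lies on an edge $e$, at distance at least $\rho/2$ from the vertices. Put $\widetilde F=F-c_e[F](y)\nabla S_e$ if $e$ is reentrant, and $\widetilde F=F$ if it is not. Lemma 5.2 in $B(y,c_0\rho/2)$ gives the bound for $c_e$, and also $M(\widetilde F;y,2d(x))\le CM$. Now apply (i) to $\widetilde F$ in $B(x,d(x))$. □

We call a Borel set $O\subset\mathbb R^3$ a *test set* if $\partial O$ contains no vertex and $\partial O\cap\mathcal K$ has length zero. In particular, $\mathbb R^3$ is a test set.

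**Lemma 5.4.** *Let $p<\infty$, and let $O$ be a bounded test set whose closure contains no vertex. Let $F$ be a solution, with a common $g$, in all balls contained in a neighbourhood of $\overline O$. Then*
$$
\lim_{t\to\infty}t^p\,m(F,O,t)=\sum_{e\ \mathrm{critical}}V_e\int_{e\cap O}|c_e[F]|^p .
$$
*If $c_e[F]\equiv0$ for all critical $e$, then $m(F,O,t)=O(t^{-p'})$ for some $p'>p$.*

*Proof.* Apply Lemma 5.3 with a fixed small $\rho$. On $O\cap\Omega_C$, the field $F$ is bounded outside thin tubes about the reentrant edges. In the tube about $e$, we have $|F-c_e[F](y)\nabla S_e|\le C$, and $c_e[F]$ is bounded. For large $t$, the set $\{|F_\ell|>t\}$ in this tube therefore lies within distance $\eta=Ct^{-p_e/2}$ of $e$.

In the plane sector $0<\theta<\theta_e$, polar coordinates give
$$
\sum_\ell\operatorname{area}\{|c\,\partial_\ell S_e|>t\}=V_e|c|^{p_e}t^{-p_e}.
$$
Consider the cross-section at $y\in e$ of the set counted by $m(F,O,t)$. There are three cases.

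- If $\operatorname{dist}(y,\partial O)>\eta$ and $y\in O$, its area lies between the two numbers $V_e|c_e[F](y)|^{p_e}(t\pm C)^{-p_e}$.
- If $\operatorname{dist}(y,\partial O)>\eta$ and $y\notin O$, it is empty.
- The remaining $y$ form a set whose length tends to zero, and their cross-sections have area $O(t^{-p_e})$.

Fubini's theorem gives the limit, since $p_e>p$ for noncritical edges. If $c_e[F]\equiv0$, then $F$ is bounded in the tube about $e$. This proves the last assertion. □

### 5.3. *The exact law for the support*

Let the targets be regular and $p<\infty$. We write $c_e=c_e[P]$. For a critical vertex $v$, taken as origin, define
$$
h_v=\sum_{\lambda_k=\lambda_v}b_k[P]\,h_k .
$$
For all other vertices, put $h_v=0$.

The field $\nabla h_v$ is homogeneous of degree $-3/p$. For a critical edge $e$, the field $\nabla S_e$ is homogeneous of degree $-2/p$. If $e$ ends at $v$, it follows that
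$$
c_e[\nabla h_v](y)=c_{v,e}\,|y-v|^{-1/p}
$$
with a constant $c_{v,e}$. We define
$$
N_v=\frac13\sum_{\ell=1}^3\int_{\Sigma_v}|\partial_\ell h_v|^p,\qquad Q_v=\sum_{\substack{e\text{ critical}\\ e\text{ ends at }v}}V_e|c_{v,e}|^p,\qquad Q=\sum_vQ_v .
$$
Thus $Q=0$ unless a critical edge ends at a critical vertex.

**Theorem 5.5 (Sparsity law).** *Let Assumptions 2.1 and 5.1 hold, let $\nu\ge0$, and let the targets be regular.*

*(a) If all components of $\Omega_C$ are convex, then $\kappa_*<\infty$, so $J_\kappa=0$ for large $\kappa$.*

*(b) Suppose that some component is not convex. Then $3<p<\infty$. If $Q=0$, then for every test set $O$,*
$$
\lim_{\kappa\to\infty}\kappa^ps(\kappa,O)=\sum_{e\ \mathrm{critical}}V_e\int_{e\cap O}|c_e|^p+\sum_{v\in O}N_v<\infty.\tag{5.3}
$$
*If $Q>0$, then for every test set $O$,*
$$
\lim_{\kappa\to\infty}\frac{\kappa^ps(\kappa,O)}{\log\kappa}=\frac p3\sum_{v\in O}Q_v.\tag{5.4}
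$$

*(c) In case (b), let $\mathcal N$ be the set of targets for which all $h_v$, and all $c_e$ on critical edges, vanish identically. For targets outside $\mathcal N$, the applicable limit is positive for $O=\mathbb R^3$. Moreover, $J_\kappa\neq0$ for every $\kappa$, and*
$$
\operatorname{meas}\{J_\kappa\ne\widehat J_\kappa\}=o(s(\kappa)).
$$

*(d) The set $\mathcal N$ is a closed real subspace of $\mathcal D$. If $\nu_C+\nu_E>0$, it does not contain $\mathcal D_0$. Its complement is then open and dense in $\mathcal D$.*

*Proof.* Recall that $D_0-P$ is bounded.

(i) *Convex components.* There is no reentrant edge. The first positive Neumann eigenvalue of a convex subdomain of a hemisphere of $S^2$ is at least $2$; see [6] and [10, Section 3]. Hence $\lambda_v\ge1$ at all vertices, and (5.2) shows that $M(P;v,r)$ is bounded as $r\to0$. Apply Lemma 5.3 with $\rho$ equal to half the distance from $x$ to the vertices. It shows that $P$ is bounded, which proves (a).

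A connected Lipschitz polyhedron without reentrant edges is locally convex, and hence convex. In case (b), there is therefore a reentrant edge, and $p<\infty$.

(ii) *The remainder at a vertex.* Put $U_v=P-\nabla h_v$. Every positive exponent at $v$ that is not included in $h_v$ exceeds $1-3/p$. By Lemma 5.2, there is $\varepsilon>0$ such that $M(U_v;v,r)\le Cr^{\varepsilon-3/p}$ for small $r$.

Apply Lemma 5.3 with $r=|x-v|$ and $\rho=r/2$. Since $d(x)\le r$ and $1-\lambda_e\le2/p$, we obtain
$$
|U_v(x)|\le Cr^{\varepsilon-3/p}\big(r/d(x)\big)^{2/p}.
$$
So $|U_v(x)|>t$ implies $d(x)^2\le Cr^{\varepsilon p-1}t^{-p}$. In a dyadic shell of radius $r$ about $v$, the points with $d(x)\le\eta$ have volume at most $Cr\eta^2$. Summing over the shells gives, for small $\delta$ and all $t>0$,
$$
m(U_v,B(v,\delta),t)\le C\delta^{\varepsilon p}\,t^{-p}.\tag{5.5}
$$

(iii) *The leading term at a vertex.* Let
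$$
N_v(R)=\sum_\ell\operatorname{meas}\{x\in K_v:|x|<R,\ |\partial_\ell h_v(x)|>1\}.
$$
Polar coordinates show that $N_v(R)\uparrow N_v$ as $R\to\infty$. By homogeneity,
$$
m(\nabla h_v,B(v,\delta),t)=t^{-p}N_v(\delta t^{p/3}).\tag{5.6}
$$
Fix a small $\delta_0$, and let $O_0=B(v,2\delta_0)\setminus B(v,\delta_0)$. With $t=(R/\delta_0)^{3/p}$, formula (5.6) and Lemma 5.4 give, as $R\to\infty$,
$$
N_v(2R)-N_v(R)=t^p\,m(\nabla h_v,O_0,t)\longrightarrow Q_v\int_{\delta_0}^{2\delta_0}\frac{dr}r=Q_v\log2 .
$$
Therefore
$$
N_v(R)=Q_v\log R+o(\log R).\tag{5.7}
$$
If $Q_v=0$, the last assertion of Lemma 5.4 shows that the increments decay like a negative power of $R$. In this case $N_v<\infty$.

(iv) *The distribution of $D_0$.* Let $O$ be a test set. For small $\delta$, each ball $B(v,\delta)$ is contained in $O$ or disjoint from it. Let $O_\delta$ be $O$ with these balls removed, and put
$$
I_\delta=\sum_{e\ \mathrm{critical}}V_e\int_{e\cap O_\delta}|c_e|^p .
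$$
Fix $\eta\in(0,1)$. Apply Lemma 5.4 to $P$ on $O_\delta$, intersected with a large ball. In $B(v,\delta)$, write $D_0=\nabla h_v+U_v+(D_0-P)$. Outside the set $\{|U_v+D_0-P|>\eta\kappa\}$, the level set $\{|D_0|>\kappa\}$ lies between the level sets of $|\nabla h_v|$ at heights $(1\pm\eta)\kappa$, componentwise. By (5.5) and (5.6), as $\kappa\to\infty$,
$$
\kappa^pm(D_0,O,\kappa)\le I_\delta+(1-\eta)^{-p}\sum_{v\in O}N_v\big(\delta((1-\eta)\kappa)^{p/3}\big)+C\eta^{-p}\delta^{\varepsilon p}+o(1),
$$
$$
\kappa^pm(D_0,O,\kappa)\ge I_\delta+(1+\eta)^{-p}\sum_{v\in O}N_v\big(\delta((1+\eta)\kappa)^{p/3}\big)-C\eta^{-p}\delta^{\varepsilon p}-o(1).
$$

Suppose that $Q=0$. The first inequality, for one fixed $\delta$, shows that the left side stays bounded. The second then shows that $I_\delta$ stays bounded as $\delta\downarrow0$. Let $\kappa\to\infty$, then $\delta\to0$, and then $\eta\to0$. We obtain (5.3) with $m(D_0,O,\kappa)$ in place of $s(\kappa,O)$.

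If $Q>0$, divide by $\log\kappa$, use (5.7), and let $\eta\to0$. This gives (5.4) with the same replacement.

(v) *Passage to the optimal control.* For targets in $\mathcal N$, step (iv) gives $m(\kappa)=o(\kappa^{-p})$. Then Corollary 3.2 proves (5.3).

For targets outside $\mathcal N$, either $Q>0$, or the right side of (5.3) is positive for $O=\mathbb R^3$. Thus $m(\kappa)$ is asymptotic to a positive multiple of $\kappa^{-p}\log\kappa$ or of $\kappa^{-p}$. In particular, $\kappa_*=\infty$, and the second part of Corollary 3.2 applies. Since
$$
|s(\kappa,O)-m(D_0,O,\kappa)|\le\operatorname{meas}\{J_\kappa\ne\widehat J_\kappa\}=o(m(\kappa)),
$$
assertions (b) and (c) follow.

(vi) *Smooth targets outside $\mathcal N$.* By Lemmas 4.1 and 5.2, each coefficient $c_e(y)$ and $b_k[P]$ is a bounded real linear functional on $\mathcal D$. Hence $\mathcal N$ is a closed subspace.

Take as origin a critical vertex or a point of a critical edge. Let $h=h_1$, of degree $\lambda<1$, and let $b$ be the coefficient of $\nabla h$, extended linearly to complex fields. For $\mathbf k\in L^q(\Omega)^3$, let $\mathbf W[\mathbf k]$ solve (2.1) with right side $\int_\Omega\mathbf k\cdot\overline{\mathbf w}$. By the same two lemmas,
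$$
\Phi(\mathbf k)=b\big[\sigma^{-1}\operatorname{curl}\mathbf W[\mathbf k]\big]
$$
is a bounded functional on $L^q(\Omega)^3$. We construct a source inside the conductor on which it does not vanish.

Let $\chi\in C_0^\infty(B(0,1))$ be radial and equal to one near zero. The function $\chi h$ satisfies the weak Neumann condition on the cone, and
$$
\Delta(\chi h)=\big(\Delta\chi+2\lambda\chi'/|x|\big)h .
$$
This function has mean zero, and it belongs to $L^6(K^1)$ because $h\in H^1(K^1)$. The cone is the epigraph of a homogeneous Lipschitz function, so $K^1$ is star-shaped with respect to a ball. By Bogovskii's theorem [8, Lemma III.3.1], there is $\mathbf y\in W_0^{1,6}(K^1)^3$ with $\operatorname{div}\mathbf y=-\Delta(\chi h)$.

For small $\delta$, define the following fields, with extension by zero:
$$
\mathbf y_\delta(x)=\delta^{\lambda-1}\mathbf y(x/\delta),\qquad F_\delta=\nabla\big(\chi(x/\delta)h\big)+\mathbf y_\delta,\qquad\mathbf W_\delta=\mathcal B(\sigma F_\delta).
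$$
Then $\sigma F_\delta\in\mathcal S$, so $\mathbf W_\delta\in\mathbf V$ and $\sigma^{-1}\operatorname{curl}\mathbf W_\delta=F_\delta$. Since $\mathbf y_\delta$ is bounded, $b[F_\delta]=1$. Moreover,
$$
\|\mathbf W_\delta\|_6\le C\|F_\delta\|_2=C'\delta^{\lambda+1/2}\to0 .
$$
For $\mathbf w\in\mathbf V$, the field $\operatorname{curl}\mathbf w$ is orthogonal to gradients on $\Omega_C$. Thus $\int F_\delta\cdot\operatorname{curl}\overline{\mathbf w}=\int\operatorname{curl}\mathbf y_\delta\cdot\overline{\mathbf w}$. This means that
$$
\mathbf W_\delta=\mathbf W[\operatorname{curl}\mathbf y_\delta-i\omega\mu\mathbf W_\delta],
$$
and consequently
$$
\Phi(\operatorname{curl}\mathbf y_\delta)=1+i\omega\,\Phi(\mu\mathbf W_\delta)\longrightarrow1 .
$$
By density, there is $\mathbf y'\in C_0^\infty(\Omega_C)^3$ with $\Phi(\operatorname{curl}\mathbf y')\ne0$.

If $\nu_E>0$, take $\mathbf H_d=0$ and $\mathbf E_d=c\,\mathbf y'$ with $c\in\mathbb C$. Then
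$$
b[P]=-\nu_E\operatorname{Re}\big(e^{-i\phi}c\,\Phi(\operatorname{curl}\mathbf y')\big).
$$
If $\nu_C>0$, choose $\mathbf H'\in C_0^\infty(\Omega_C)^3$ so close to $\mu^{-1}\operatorname{curl}\mathbf y'$ in $L^q$ that $\Phi(\mu\mathbf H')\neq0$. Take $\mathbf H_d=c\,\mathbf H'$ and $\mathbf E_d=0$. Then
$$
b[P]=-\nu_C\operatorname{Re}\big(e^{-i\phi}c\,\Phi(\mu\mathbf H')\big).
$$
In both cases, a suitable $c$ gives $b[P]\ne0$. Finally, a proper closed subspace is nowhere dense, which completes the proof of (d). □

**Remark 2.** A multiply connected component is not convex. Under Assumption 5.1, with $\nu_C+\nu_E>0$, the optimal current in such a conductor therefore never vanishes for generic regular targets. Its support concentrates at the critical edges and vertices. Apart from an asymptotically negligible fraction of the support, it equals the bang-off-bang control $\widehat J_\kappa$, which is obtained from a single adjoint solve. The limits (5.3) and (5.4) depend neither on $\nu$ nor on $j$.

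### 5.4. *Two examples*

**Example 5.6 (A rectangular frame).** Let
$$
\Omega_C=\big((-2,2)^2\setminus[-1,1]^2\big)\times(0,1).
$$
The four inner vertical edges have $\theta_e=3\pi/2$, so $p_e=6$. All other edges are convex. Even reflection in the horizontal faces shows that the inner vertices have $\lambda_v=2/3$, so $p_v=9$. The outer vertices are convex. Hence $p=6$ and $Q=0$.

Up to signs and order, the components of $\nabla S_e$ are those of $\frac23r^{-1/3}(\cos\frac\theta3,\sin\frac\theta3,0)$. Thus
$$
V_e=\frac12\Big(\frac23\Big)^6\int_0^{3\pi/2}\Big(\cos^6\frac\theta3+\sin^6\frac\theta3\Big)d\theta=\frac{10\pi}{243}.
$$
For constant scalar $\sigma$, regular targets and any $\mu$ as in Assumption 2.1, we obtain
$$
\lim_{\kappa\to\infty}\kappa^6s(\kappa)=\frac{10\pi}{243}\sum_{e\ \mathrm{reentrant}}\int_e|c_e|^6 .
$$

**Example 5.7 (Optimality of the exponent 3).** For $n\ge3$, consider the nonconvex Lipschitz polyhedron
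$$
\Omega_C=\{x:|x_1|<1,\ |x_2|<1,\ n(|x_1|-|x_2|)_+<x_3<n+1\}
$$
and its vertex $v=0$. Let $\vartheta$ be the angular distance from the north pole. The set $\Sigma_v\cap\{x_2=0\}$ lies in $\{\vartheta<1/n\}$. Hence
$$
Y=\operatorname{sign}(x_2)\,\min\Big\{1,\frac{(\log(n\vartheta))_+}{\log n}\Big\}
$$
belongs to $H^1(\Sigma_v)$. It has mean zero by symmetry, and its Dirichlet integral is at most $2\pi/\log n$.

Its $L^2$-norm is bounded below independently of $n$, because $\Sigma_v$ contains all points of $S^2$ with $|x_2|>|x_1|$ and $x_3>0$. By the Rayleigh principle, $\lambda_v\to0$. Therefore $p\to3$ as $n\to\infty$.

Let $\sigma$ be a scalar constant and $\nu_C+\nu_E>0$. By Theorem 5.5, for every $\varepsilon>0$ there are a polyhedron of this family and targets in $\mathcal D_0$ such that $\kappa^{3+\varepsilon}s(\kappa)\to\infty$. Thus no exponent greater than $3$ in Theorem 4.2(b) is valid for all Lipschitz conductors.

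**Remark 3.** Theorem 5.5 covers both possibilities $Q=0$ and $Q>0$, but we do not exhibit a conductor for which $Q>0$ occurs. The exact law is proved only for straight edges and for a scalar conductivity that is constant on each component. Theorem 3.1 needs neither restriction.
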